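# A Short Proof of the Structure Theorem for Local Minima of $k$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Zhang and Chen proved that, for a well-separated mixture of balls or Gaussians, every local minimum of the population $k$-means objective splits into many-fit-one, one-fit-many and almost-empty associations. We give a short, elementary proof that covers both models at once and in every dimension. It rests on one inequality: if a Voronoi set does not contain the center of a true cluster, then the mass it takes from that cluster decays inversely with the distance between the fitted and true centers. The proof uses no surface integrals, dimension reduction or Gaussian truncation. It also sharpens the error bounds and weakens the separation condition.

## 1 Introduction

Let $f=\frac1k\sum_{s=1}^k f_s$ be a mixture of $k\ge2$ densities on $\mathbb R^d$ with distinct means $\beta_1^*,\dots,\beta_k^*$, called the true centers. The population $k$-means problem asks for fitted centers $\beta=(\beta_1,\dots,\beta_k)$ that minimize

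$$G(\beta)=\int\min_{j\in[k]}\|x-\beta_j\|^2f(x)\,dx .$$

Even for widely separated clusters, $G$ can have local minima that are not global. Qian, Zhang and Chen [8] showed that all of them follow one pattern.

**Theorem (Informal, [8]).** *At a local minimum for a well-separated mixture, set aside some fitted centers whose Voronoi sets are almost empty. The other fitted centers and the true centers then fall into disjoint groups. In each group, either all fitted centers are near one true center, or one fitted center is near the average of several true centers.*

### 1.1 Main Contributions

We prove both precise forms of this result, Theorems 1 and 2 of [8], under their original hypotheses and with smaller errors. The proof is self-contained.

**One inequality.** Assign each true center to a nearest fitted center. Let $m_{i,s}$ be the fraction of cluster $s$ lying in the Voronoi set of $\beta_i$, and let $\rho$ be the noise scale. We show that at every local minimum,

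$$m_{i,s}\,\|\beta_i-\beta_s^*\|\le 3k\rho\qquad\text{unless $\beta_s^*$ is assigned to $\beta_i$.}$$

This lets us round every $m_{i,s}$ to $0$ or $1$ in the equation that makes $\beta_i$ the centroid of its Voronoi set. The structure theorem follows by regrouping the centers.

**What is simplified.** The proof in [8] makes two second-order computations, one for translating a Voronoi facet and one for rotating it. It then distinguishes cases according to the area that the facets cut out of each ball, and carries these cases through the construction of the groups. Gaussians require a second pass, with dimension reduction and truncation. Here one expansion of a squared norm replaces both computations, and neither the case distinction nor the second pass is needed.

### 1.2 Related Work

The closest work is [8], which contains the only earlier proof for $G$ that we know of. Our references to its statements follow the arXiv version. We borrow four ideas from it:

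- separating the cost of moving centers from the gain of reassigning points (its Section 5.3);
- moving centers in a common direction;
- sweeping out a Voronoi set from its boundary along a separating direction (its Appendix E.2);
- comparing a fitted center with the average of the true centers in its Voronoi set.

What we add is the distance-weighted inequality above, the perturbation that proves it, and the shorter regrouping it permits.

The centroid condition goes back to Lloyd [6]. That Voronoi sets overlap only in null sets is also classical for optimal quantizers [2]. We reprove both facts for local minima. Pollard [7] expressed the Hessian of $G$ through integrals over Voronoi facets; see also Levrard [5]. Our argument is second order in nature but does not use that formula.

For the Gaussian mixture likelihood, Jin et al. [4] constructed spurious local optima, and Chen, Song, Xi and Zhang [1] proved a structure theorem. The arguments of [1] are in several respects simpler than those of [8], but they use the smoothness of the likelihood and do not address $G$. Hong et al. [3] build clustering algorithms on the theorem of [8].

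## 2 Problem Setup

We write $\mathbb P$ and $\mathbb P_s$ for the measures with densities $f$ and $f_s$, and $a_+=\max(a,0)$.

### 2.1 Ball and Gaussian Mixtures

In the *Stochastic Ball Model*, $f_s$ is uniform on the ball of radius $r$ around $\beta_s^*$. In the *Gaussian Mixture Model*, $f_s$ is the density of $\mathcal N(\beta_s^*,\sigma^2I)$. Thus $f_s(x)$ is proportional to $g(\|x-\beta_s^*\|)$, where $g(a)=\mathbf 1\{a\le r\}$ or $g(a)=e^{-a^2/(2\sigma^2)}$. Define the noise scale

$$\rho:=\int_0^\infty g(a)\,da=\begin{cases}r&\text{(ball)},\\ \sigma\sqrt{\pi/2}&\text{(Gaussian)}.\end{cases}$$

We need two properties of these models. First, for a unit vector $w$ and $a\ge0$,

$$f_s(x+aw)\le g(a)f_s(x)\qquad\text{whenever }\langle x-\beta_s^*,w\rangle\ge0, \tag{1}$$

because then $\|x+aw-\beta_s^*\|^2\ge\|x-\beta_s^*\|^2+a^2$. Second, for every $u\in\mathbb R^d$,

$$\int\langle x-\beta_s^*,u\rangle_+\,f_s(x)\,dx\le\frac\rho2\|u\|. \tag{2}$$

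Indeed, $\langle x-\beta_s^*,u\rangle_+$ vanishes on half of the ball and is at most $r\|u\|$ on the other half. For the Gaussian, the integral equals $\rho\|u\|/\pi$.

### 2.2 Model Parameters

Let $\Delta_{\max}$ and $\Delta_{\min}$ be the largest and smallest distances between two different true centers. As in [8], the signal-to-noise ratios $\eta_{\max}$ and $\eta_{\min}$ are these distances divided by $r$ in the ball model, and by $\sigma\sqrt{\min(2k,d)}$ in the Gaussian model. For nonempty $A\subseteq[k]$, put $\bar\beta^*(A):=\frac1{|A|}\sum_{s\in A}\beta_s^*$.

### 2.3 Voronoi Sets

Given $\beta$, define

$$\mathcal V_i:=\{x:\|x-\beta_i\|\le\|x-\beta_j\|\text{ for all }j\},\qquad m_{i,s}:=\mathbb P_s(\mathcal V_i),\qquad D_{i,s}:=\|\beta_i-\beta_s^*\|.$$

Assign each $s\in[k]$ to one index $i$ minimizing $D_{i,s}$, breaking ties arbitrarily. Let $A_i$ be the set of those $s$ assigned to $i$. The sets $A_i$, some of which may be empty, partition $[k]$.

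## 3 Main Results

The following definition captures the conclusion shared by the two theorems of [8].

**Definition 1 (Structured solution).** A solution $\beta$ is *$(\varepsilon,p)$-structured* if there are partitions $[k]=\bigcup_{a=0}^qS_a$ of the fitted centers and $[k]=\bigcup_{a=1}^qS_a^*$ of the true centers, in which only $S_0$ may be empty, with the following properties.

- For each $a\in[q]$, either $|S_a^*|=1$ (**many/one-fit-one**), or $|S_a|=1$ and $|S_a^*|\ge2$ (**one-fit-many**).
- For each $a\in[q]$ and $i\in S_a$, we have $\|\beta_i-\bar\beta^*(S_a^*)\|\le\varepsilon$.
- For each $i\in S_0$, we have $\mathbb P(\mathcal V_i)\le p$ (**almost-empty**).

### 3.1 Stochastic Ball Model

**Theorem 1 (Ball model).** *Suppose that $\eta_{\max}>4c^2k^4$ and $\eta_{\min}\ge10ck^2\sqrt{\eta_{\max}}$ for some $c\ge3$. Then every local minimum of $G$ is $(\varepsilon,p)$-structured with*

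$$\varepsilon=\frac{3\Delta_{\max}}{\sqrt{\eta_{\max}}},\qquad p=\frac{3k}{\sqrt{\eta_{\max}}}.$$

This implies Theorem 1 of [8]. There the factor $3$ in $\varepsilon$ is $8ck^2$ or $11ck^2$, depending on the type of association, and the factor $3$ in $p$ is $c$.

### 3.2 Gaussian Mixture Model

**Theorem 2 (Gaussian model).** *Let $t>1$ satisfy $\varphi(t):=2\exp(-t^2\min(2k,d)/8)<\frac14$. Suppose that $\eta_{\max}\ge16c^2k^4t$ and $\eta_{\min}\ge8ck^2\sqrt{t\,\eta_{\max}}+7k\varphi(t)\eta_{\max}$ for some $c\ge3$. Then every local minimum of $G$ is $(\varepsilon,p)$-structured with*

$$\varepsilon=3\Delta_{\max}\sqrt{t/\eta_{\max}},\qquad p=3k\sqrt{t/\eta_{\max}}.$$

This implies Theorem 2 of [8]. There the factor $3$ is $7ck^2$ or $9ck^2$ in $\varepsilon$ and $c$ in $p$, and the two bounds carry the extra terms $7k\varphi(t)\Delta_{\max}$ and $\varphi(t)$.

### 3.3 A Common Generalization

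Both theorems are special cases of the next one. All three are proved in Section 6.

**Theorem 3 (Family of bounds).** *In either model, let $R$ satisfy $6k^2\rho\le R<\Delta_{\min}/2$. Then every local minimum of $G$ is $(3R,\ 3k\rho/R)$-structured.*

## 4 Implications and Connections

**Error bounds and separation.** The authors of [8] ask whether their error bounds are tight and whether the condition $\eta_{\max}\gtrsim k^4$ can be relaxed. Theorem 3 with $R=6k^2\rho$ needs only $\Delta_{\min}>12k^2\rho$. It gives error $18k^2\rho$, regardless of $\Delta_{\max}$ and $d$, with $p=1/(2k)$.

**Almost-empty sets.** In the ball model, the Voronoi sets indexed by $S_0$ in fact have probability zero. So if $\eta_{\min}>12k^2$, every local minimum is $(18k^2r,\,0)$-structured. This supplement is proved in Appendix A and is not used for Theorems 1–3.

## 5 Preliminary Properties of the $k$-means Objective

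From now on, $\beta$ is a local minimum of $G$. Inequality (4) below says that, after a small move of the centers, reassigning points cannot gain more than the move costs.

**Lemma 1 (Local optimality).** *We have $\mathbb P(\mathcal V_i\cap\mathcal V_j)=0$ for $i\ne j$, and*

$$\int_{\mathcal V_i}(x-\beta_i)f(x)\,dx=0\qquad\text{for all }i. \tag{3}$$

*Moreover, every $\beta'$ sufficiently close to $\beta$ satisfies*

$$\sum_i\int_{\mathcal V_i}\Big(\|x-\beta_i'\|^2-\min_\ell\|x-\beta_\ell'\|^2\Big)f(x)\,dx\le\sum_i\mathbb P(\mathcal V_i)\,\|\beta_i'-\beta_i\|^2. \tag{4}$$

*Proof.* Take any measurable partition $C_1,\dots,C_k$ of $\mathbb R^d$ with $C_i\subseteq\mathcal V_i$. The quadratic function $Q(\beta')=\sum_i\int_{C_i}\|x-\beta_i'\|^2f$ satisfies $Q\ge G$, with equality at $\beta$. Hence $\beta$ is a local minimum of $Q$, and $\int_{C_i}(x-\beta_i)f=0$ for all $i$.

Any measurable $E\subseteq\mathcal V_i\cap\mathcal V_j$ may be placed wholly in $C_i$ or wholly in $C_j$. Comparing the two choices gives $\int_E(x-\beta_i)f=0$. So $(x-\beta_i)f(x)$ vanishes almost everywhere on $\mathcal V_i\cap\mathcal V_j$, and this set is $\mathbb P$-null. We may therefore replace each $C_i$ by $\mathcal V_i$, which gives (3).

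By (3), $Q(\beta')-G(\beta)$ equals the right side of (4). The left side is $Q(\beta')-G(\beta')$, and $G(\beta')\ge G(\beta)$. ∎

## 6 Proof of Theorems 1–3

The core of the proof is the following result, which needs no separation assumption.

**Theorem 4 (Location of each fitted center).** *In either model, the following hold for every $i\in[k]$.*

1. *If $A_i\ne\emptyset$, then $\|\beta_i-\bar\beta^*(A_i)\|\le6k^2\rho$.*
2. *If $A_i=\emptyset$, then $\mathbb P(\mathcal V_i)\cdot\min_sD_{i,s}\le3k\rho$.*

We first deduce Theorems 1–3, and then prove Theorem 4 in Section 6.1.

*Proof of Theorem 3.* Say that $i$ is *near* $s$ if $D_{i,s}\le R$. Since $2R<\Delta_{\min}$, each $i$ is near at most one $s$. Let

$$T:=\{s:\text{some $j$ with $A_j=\emptyset$ is near $s$}\}.$$

If $s\in A_i\cap T$, then $i$ is near $s$, because $\beta_i$ is a nearest fitted center to $\beta_s^*$. In particular, $|A_i\cap T|\le1$.

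**Step 1 (true centers in $T$).** For each $s\in T$, pair $S^*=\{s\}$ with $S=\{i:A_i\subseteq T\text{ and $i$ is near }s\}$. These sets $S$ are nonempty and pairwise disjoint, and the error is at most $R$.

**Step 2 (the other true centers).** For each $i$ with $A_i\not\subseteq T$, pair $S=\{i\}$ with $S^*=A_i\setminus T$. At most one index has been removed from $A_i$, and $i$ is near it. Part 1 of Theorem 4 therefore gives

$$\Big\|\sum_{s\in S^*}(\beta_i-\beta_s^*)\Big\|\le|A_i|R+R\le(|S^*|+2)R\le3|S^*|R,$$

so the error is at most $3R$. Every true center has now been used exactly once, and every fitted center at most once. Each pair has $|S^*|=1$ or $|S|=1$, as Definition 1 requires.

**Step 3 (almost-empty association).** Let $S_0$ consist of the unused fitted centers. If $i\in S_0$, then $A_i\subseteq T$ and $i$ is near no element of $T$. This forces $A_i=\emptyset$. By the definition of $T$, the index $i$ is then near no $s$ at all. Part 2 of Theorem 4 gives $\mathbb P(\mathcal V_i)\le3k\rho/R$. ∎

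*Proof of Theorems 1 and 2.* Put $r_0=r$ in the ball model and $r_0=t\sigma\sqrt{\min(2k,d)}$ in the Gaussian model. Then $r_0/\Delta_{\max}$ equals $1/\eta_{\max}$ and $t/\eta_{\max}$, respectively. Also $r_0\ge\rho$, since in the Gaussian case $\varphi(t)<\frac14$ gives $r_0>\sigma\sqrt{8\ln8}$.

In both models, the hypotheses imply $\Delta_{\max}\ge36k^4r_0$ and $\Delta_{\min}>2\sqrt{r_0\Delta_{\max}}$. So Theorem 3 applies with $R=\sqrt{r_0\Delta_{\max}}$. For this choice, $3R=\varepsilon$ and $3k\rho/R\le3k\sqrt{r_0/\Delta_{\max}}=p$. ∎

### 6.1 Proof of Theorem 4

We use the inequality announced in the introduction, which is proved in Section 6.2.

**Proposition 1 (Mass times distance).** *If $s\notin A_i$, then $m_{i,s}D_{i,s}\le3k\rho$.*

Part 2 follows by averaging over $s$, since $\mathbb P(\mathcal V_i)=\frac1k\sum_sm_{i,s}$.

For Part 1, rewrite (3) as

$$\sum_{s\in A_i}(\beta_i-\beta_s^*)=\sum_{s=1}^k\int_{\mathcal V_i}(x-\beta_s^*)f_s\,dx-\sum_{s\notin A_i}m_{i,s}(\beta_i-\beta_s^*)+\sum_{s\in A_i}(1-m_{i,s})(\beta_i-\beta_s^*).$$

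Each term of the first sum on the right has norm at most $\rho/2$, as one sees by pairing it with a unit vector and using (2). The second sum has at most $k-1$ terms, each of norm at most $3k\rho$ by Proposition 1. In the third sum, $s\in A_i$ implies $D_{i,s}\le D_{j,s}$ and $s\notin A_j$ for all $j\ne i$. Hence Lemma 1 and Proposition 1 give

$$(1-m_{i,s})D_{i,s}=\sum_{j\ne i}m_{j,s}D_{i,s}\le\sum_{j\ne i}m_{j,s}D_{j,s}\le3k(k-1)\rho .$$

Adding these bounds and dividing by $|A_i|\ge1$, we obtain

$$\|\beta_i-\bar\beta^*(A_i)\|\le \tfrac12k\rho+6k(k-1)\rho\le6k^2\rho.\qquad∎$$

### 6.2 Proof of Proposition 1

**Proof strategy.** Translating all centers by a distance $\delta$ translates the Voronoi diagram, so $\beta_i$ loses a thin layer $W$ of its Voronoi set. If we also push $\beta_i$ away from $\beta_s^*$, then reassigning a typical point of cluster $s$ in $W$ gains an amount of order $\delta D_{i,s}$. The move costs only $O(\delta^2)$, so $W$ has little mass. Translates of $W$ cover $\mathcal V_i$, so $m_{i,s}$ is small as well.

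We turn to the details. Place the origin at $\beta_s^*$ and write $D=D_{i,s}=\|\beta_i\|$. We may assume that $m_{i,s}D>0$. Let $j\ne i$ be the index with $s\in A_j$. Then $\beta_j\ne\beta_i$, since otherwise $\mathcal V_i=\mathcal V_j$ would be $\mathbb P$-null by Lemma 1. For small $\delta>0$, define

$$v:=\frac{\beta_i}{D},\qquad w:=\frac{\beta_i-\beta_j}{\|\beta_i-\beta_j\|},\qquad W:=\{x\in\mathcal V_i:\ x-\delta w\notin\mathcal V_i\}.$$

Every $x\in\mathcal V_i$ satisfies $2\langle x,\beta_i-\beta_j\rangle\ge\|\beta_i\|^2-\|\beta_j\|^2\ge0$, so

$$\langle x,w\rangle\ge0\qquad\text{on }\mathcal V_i. \tag{5}$$

Repeatedly subtracting $\delta w$ from a point of $\mathcal V_i$ therefore leads out of $\mathcal V_i$, and the point just before the first exit lies in $W$. Thus

$$\mathcal V_i\subseteq\bigcup_{n\ge0}(W+n\delta w). \tag{6}$$

**Step 1 (the layer).** Set

$$\beta_\ell'=\beta_\ell+\delta w\quad(\ell\ne i),\qquad\beta_i'=\beta_i+\delta w+2\delta v.$$

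Let $x\in W$. Since $x-\delta w\notin\mathcal V_i$, some $\ell\ne i$ has $\|x-\beta_\ell'\|<\|x-\delta w-\beta_i\|$. Therefore

$$\begin{aligned}\|x-\beta_i'\|^2-\min_\ell\|x-\beta_\ell'\|^2&\ge\|x-\delta w-\beta_i-2\delta v\|^2-\|x-\delta w-\beta_i\|^2\\&=4\delta\big(D-\langle x,v\rangle\big)+4\delta^2\big(1+\langle w,v\rangle\big)\\&\ge4\delta\big(D-\langle x,v\rangle\big).\end{aligned}$$

The integrands in (4) are nonnegative, $f\ge f_s/k$, and no center moves by more than $3\delta$. So (4) yields

$$\int_W\big(D-\langle x,v\rangle\big)_+f_s(x)\,dx\le\frac{k}{4\delta}\cdot9\delta^2=\frac94k\delta. \tag{7}$$

**Step 2 (the whole Voronoi set).** Let $h(x):=\big(D-\langle x,v+w\rangle\big)_+$. By (5), $h(x)\le(D-\langle x,v\rangle)_+$ on $W$. Also $h$ is nonincreasing in the direction $w$, because $\langle w,v+w\rangle\ge0$. We now apply (6), then (1), which is valid on $W$ by (5), and then (7):

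$$\int_{\mathcal V_i}hf_s\le\sum_{n\ge0}\int_W(hf_s)(x+n\delta w)\,dx\le\sum_{n\ge0}g(n\delta)\int_Whf_s\le\frac94k\,\delta\sum_{n\ge0}g(n\delta).$$

Since $g$ is nonincreasing and $g(0)=1$, we have $\delta\sum_{n\ge0}g(n\delta)\le\delta+\rho$. Letting $\delta\to0$ gives $\int_{\mathcal V_i}hf_s\le\frac94k\rho$.

Finally, integrate the inequality $D\le h(x)+\langle x,v+w\rangle_+$ over $\mathcal V_i$ against $f_s$. Using (2), $\|v+w\|\le2$ and $k\ge2$, we conclude that

$$m_{i,s}D\le\tfrac94k\rho+\rho\le3k\rho.\qquad∎$$

## 7 Conclusion

The structure of the local minima of $k$-means follows from the centroid condition and a single perturbation of the centers. The mixture components enter essentially through (1) and (2), which is why balls and Gaussians need no separate treatment. We have not optimized the dependence on $k$, and we do not claim that the factor $k^2$ in Theorems 3 and 4 is sharp.

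## Appendix A: Almost-Empty Sets in the Ball Model

**Proposition 2.** *In the ball model, let $\beta$ be a local minimum of $G$. If $A_i=\emptyset$ and $\mathbb P(\mathcal V_i)>0$, then $\min_sD_{i,s}\le(4k+3)r$.*

In the proof of Theorem 3, every $i\in S_0$ has $A_i=\emptyset$ and $\min_sD_{i,s}>R\ge6k^2r\ge(4k+3)r$. The proposition therefore gives $\mathbb P(\mathcal V_i)=0$, as stated in Section 4.

*Proof.* Choose $s$ with $m_{i,s}\ge\mathbb P(\mathcal V_i)$, and keep the notation of Section 6.2. We may assume that $D>3r$. This time move only $\beta_i$, to $\beta_i+4\delta v$.

For $x\in W$, the triangle inequality gives some $\ell\ne i$ with $\|x-\beta_\ell\|\le\|x-\beta_i\|+2\delta$. If also $\|x\|\le r$, then reassigning $x$ gains at least

$$\|x-\beta_i-4\delta v\|^2-\big(\|x-\beta_i\|+2\delta\big)^2\ge8\delta(D-r)-4\delta(D+r)=4\delta(D-3r).$$

Hence (4) gives $(D-3r)\,\mathbb P_s(W)\le4k\delta\,\mathbb P(\mathcal V_i)\le4k\delta\,m_{i,s}$. On the other hand, (1), (5) and (6) give $m_{i,s}\le(1+r/\delta)\,\mathbb P_s(W)$. Since $m_{i,s}>0$, these bounds combine to $D-3r\le4k(\delta+r)$. Let $\delta\to0$. ∎
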